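# The size and shape of empirical likelihood confidence regions with a diverging number of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilks-type theorems for empirical likelihood (EL) with $p\to\infty$ parameters say when a confidence region covers the truth, but not how large it is. We determine the region itself, for the linear model, the varying coefficient partially linear model and a mean. The basic assumptions are $p=o(n)$, covariates with bounded directional fourth moments and vanishing leverage, errors of finite variance that are independent of the covariates, and small smoothing errors. The region is then asymptotically the least squares ellipsoid together with explicit spikes generated by single observations.

If $p$ times the maximal leverage tends to zero, the ratio of the two radii is asymptotically $1$ for $\tau\le1$ and $(\tau+1/\tau)/2$ for $\tau>1$, where $\tau$ is $(p/n)^{1/2}$ times the length of the largest standardized score. For sub-Gaussian covariates with concentrated norms, errors with more than two moments and $p\gg\log^2n$, we find the exact asymptotic radius without this extra leverage condition. In that setting, for every unbounded error law, the radius has the least squares order if and only if $p\max_i|\varepsilon_i|=O_P(\sqrt n)$, and no recalibration can change this. With $t(3)$ errors the diameter tends to infinity once $p\gg n^{4/9}$. Finally, a convex, locally quadratic divergence used in place of EL always gives the ellipsoid under the basic assumptions if and only if it bounds the weights.

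*AMS subject classifications:* primary 62G15; secondary 62G20, 62J05.

*Keywords:* Empirical likelihood; Confidence region; Diverging dimension; Phase transition; Varying coefficient partially linear model.

## 1. Introduction

Many regression problems have too many coefficients for their number to be treated as fixed, and also a component that is best left nonparametric. A standard model with both features is the varying coefficient partially linear model (VCPLM)
$$Y=X^T\alpha(U)+Z^T\beta_0+\varepsilon; \tag{1.1}$$
see [4]. Here $U$ is scalar, $X$ has fixed dimension, $\alpha$ is an unknown function, and $\beta_0$ has dimension $p=p_n\to\infty$. Omitting the first term gives the linear model.

A main attraction of empirical likelihood [15,16] is that the data choose the shape of the confidence region. For fixed $p$ this shape is well understood. To first order the region is the ellipsoid of the normal approximation, and the same is true for other divergences [3]. Hall [6] described the second-order corrections.

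For diverging $p$, research has concentrated on how fast $p$ may grow while the EL ratio remains approximately $N(p,2p)$. Hjort, McKeague and Van Keilegom [7] reached $p=o(n^{1/3})$. Chen, Peng and Qin [2] approached $p=o(n^{1/2})$ and suggested that this is the limit; see also [12]. Li, Lin and Zhu [10] treated (1.1) with a bias-corrected EL. With $k$ moments and further regularity conditions they allowed $p^{3+2/(k-2)}=o(n)$. Their simulations for a few coordinates gave smaller regions than least squares. Recently Shen and Xu [18] reached $p=o\{(n/\log n)^{2/3}\}$ for sub-Gaussian estimating functions.

These theorems concern a single point of the parameter space. A confidence region is useful only if it is also small, and that depends on the statistic at all points simultaneously. We know of no earlier description of the region beyond the range in which the statistic is uniformly quadratic. This paper gives one, and obtains three conclusions.

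1. *Shape.* Assume $p=o(n)$, bounded directional fourth moments and vanishing leverage for the covariates, errors of finite variance independent of them, and small smoothing errors. Theorem 1 identifies the region. To first order it always contains the least squares ellipsoid, and it also has spikes that come from giving a few observations large weights.

2. *Size.* If $p$ times the maximal leverage vanishes, the spikes leave the ellipsoid at a sharp threshold (Theorem 2). For sub-Gaussian covariates with concentrated norms, errors with more than two moments and $p\gg\log^2 n$, Theorem 3 gives the radius in the whole range. For example, with normal covariates and errors the region is asymptotically the ellipsoid if and only if $\limsup 2p^2\log n/n\le1$. When only $k$ moments are assumed, the best possible exponent of $n$ is $1/2-1/k$.

3. *A remedy.* An upper bound on the weights removes the spikes under the assumptions of item 1. No divergence that allows unbounded weights does so (Theorem 4).

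The spikes arise because the cost of a large EL weight is only linear. Similar concentration of a logarithmic optimizer on an extreme point is known in one-dimensional problems [5,8]. We measure size mainly by the radius, as in the theory of honest confidence sets [11]. The radius is also the worst half-width among the simultaneous intervals for standardized contrasts that the region provides. We prove no new Wilks theorem, and we do not treat heteroscedastic errors.

Section 2 fixes the notation. Section 3 states the theorems, and Section 4 evaluates them for particular error laws. The conditions and proofs are in Appendix A, and the lemmas are in Appendix B.

## 2. Empirical likelihood

Let $(Y_i,X_i,Z_i,U_i)$, $1\le i\le n$, be an i.i.d. sample from (1.1). Put
$$\mu(u)=E(XX^T\mid U=u)^{-1}E(XZ^T\mid U=u).$$
Let $B$ be the second moment matrix of $Z-\mu^T(U)X$, assumed nonsingular, and let
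$$z_i=B^{-1/2}\{Z_i-\mu^T(U_i)X_i\},\qquad \sigma^2=E\varepsilon^2 .$$

Let $(S_{ik})$ be the local linear smoother with kernel $K$ and bandwidth $h$. Thus $\sum_kS_{ik}y_k=X_i^T\hat a$, where $(\hat a,\hat a')$ minimizes
$$\sum_k\big[y_k-X_k^T\{a+a'(U_k-U_i)\}\big]^2K\{(U_k-U_i)/h\}.$$
The bias-corrected scores of [10] are
$$\hat\eta_i(\beta)=\hat Z_i(\hat Y_i-\hat Z_i^T\beta),\qquad \hat Z_i=Z_i-\sum_kS_{ik}Z_k,\qquad \hat Y_i=Y_i-\sum_kS_{ik}Y_k .$$
In the linear model we take $\mu=0$ and $S_{ik}=0$. The EL ratio is
$$\hat{\mathcal R}(\beta)=\min\Big\{\sum_i\varphi(w_i):\ w_i>0,\ \sum_iw_i\hat\eta_i(\beta)=0\Big\},\qquad \varphi(w)=2(w-1-\log w). \tag{2.1}$$
This is the usual definition, because minimizing over a common factor of the weights forces $\sum_iw_i=n$.

The confidence region is $\{\beta:\hat{\mathcal R}(\beta)\le t\}$. The critical value $t$ may be random. The normal calibration of [10] and the $\chi^2_p$ calibration both have $t/p\to1$.

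The ratio vanishes at the profile least squares estimator $\hat\beta$. We use the local coordinates
$$b=\frac{\sqrt n\,B^{1/2}(\beta-\hat\beta)}{\sigma},\qquad q_i=\frac{B^{-1/2}\hat Z_i}{\sqrt n},\qquad e_i=\frac{\hat Y_i-\hat Z_i^T\hat\beta}{\sigma}.$$
Then $\sum_iq_ie_i=0$. We write $b_0$ for the point corresponding to $\beta_0$. The region becomes the set $\mathcal B_t$ of all $b$ for which some weights satisfy
$$\sum_i\varphi(w_i)\le t,\qquad \sum_iw_iq_i(q_i^Tb-e_i)=0. \tag{2.2}$$

When $t/p\to1$, the least squares ellipsoid is, to first order, the ball $\|b\|\le\sqrt p$. The relative radius of the EL region is therefore
$$\rho_n=p^{-1/2}\sup\{\|b\|:b\in\mathcal B_t\}.$$
In the norm $\|B^{1/2}\cdot\|$, the region has radius $\sigma\rho_n\sqrt{p/n}$ about $\hat\beta$. Its diameter lies between this number and twice this number.

Conditions (C1)–(C3) of Appendix A are the assumptions of item 1 of the introduction. Condition (C3) concerns smoothing and is void in the linear model. Lemma B.3 verifies it for the VCPLM when $X$ is bounded, $E(Z\mid U,X)$ is linear in $X$, and standard smoothing conditions hold. With $h\asymp n^{-1/5}$ that lemma allows $p=o(n^{4/5}/\log n)$. Condition (C4) contains the additional assumptions for Theorem 3 listed in item 2.

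## 3. Size and shape of the confidence region

### 3.1. The limiting shape

For $x\in\mathbb R^p$ and $s\in[0,\infty)^n$, define
$$b(x,s)=\Big(I+\sum_is_iq_iq_i^T\Big)^{-1}\Big(x+\sum_is_iq_ie_i\Big).$$
This point minimizes $\|b-x\|^2+\sum_is_i(e_i-q_i^Tb)^2$. It is obtained from $x$ by pulling the fit towards observation $i$ with strength $s_i$. Let
$$\mathcal M_c=\Big\{b(x,s):\ \|x\|^2+2\sum_is_i\le cp\Big\}. \tag{3.1}$$

**Theorem 1.** *Assume (C1)–(C3) and $t/p\to c\in(0,\infty)$ in probability. For every $\delta>0$, the following hold with probability tending to one.*

*(i) $\mathcal B_t$ contains the ball $\|b\|\le(1-\delta)\sqrt{cp}$.*

*(ii) Every point $b$ of either of the sets $\mathcal B_t$ and $\mathcal M_c$ lies within distance $\delta(\sqrt p+\|b\|)$ of the other set.*

**Remark 1.** The two terms of the constraint in (3.1) reflect two ways of moving the estimator. Changing many weights slightly has quadratic cost and produces the ellipsoid. Raising a few weights greatly has linear cost and produces the spikes. Part (i) shows that the EL region for the whole vector $\beta_0$ is never smaller than the ellipsoid to first order.

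### 3.2. Asymptotic properties of the radius

Define
$$J(\tau)=\begin{cases}1,&\tau\le1,\\ (\tau+\tau^{-1})/2,&\tau>1,\end{cases}\qquad \tau_n=\sqrt{\frac pn}\,\max_i\big\|(\sigma^2B)^{-1/2}\hat\eta_i(\hat\beta)\big\| .$$

**Theorem 2.** *Assume (C1)–(C3), $p\max_i\|z_i\|^2=o_P(n)$, and $t/p\to1$ in probability. Then $\rho_n/J(\tau_n)\to1$ in probability.*

**Remark 2.** Suppose also that $E|\varepsilon|^k<\infty$ and $E\|z_1\|^k=O(p^{k/2})$. Then $\max_i(1+\|z_i\|)(1+|\varepsilon_i|)=O_P(\sqrt p\,n^{1/k})$. Hence $p=o(n^{1/2-1/k})$ gives both the leverage condition and $\tau_n=o_P(1)$, and the region is asymptotically the ellipsoid. This is the growth condition under which [10, Theorem 1] bounds the Lagrange multiplier. Section 4 shows that its exponent cannot be increased without losing the size of the region.

When $p^2/n$ is not small, a large weight makes the fit nearly interpolate its observation. Each spike then saturates, and several spikes act together. Put $N=p^2/n$ and
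$$F_n=\max\Big\{\frac1N\sum_{i=1}^n\Big(\frac{\xi_i+\omega_i\varepsilon_i/\sigma}{1+\omega_i}\Big)^2:\ \xi_i\in\mathbb R,\ \omega_i\ge0,\ \sum_{i=1}^n(\xi_i^2+2\omega_i)\le N\Big\}. \tag{3.2}$$
Let $a_1\ge\dots\ge a_n$ be the ordered values of $|\varepsilon_i|/\sigma$. Put $j=\lceil N\rceil$ and $A_n^2=j^{-1}\sum_{i\le j}a_i^2$.

**Theorem 3.** *Assume (C1)–(C4) and $t/p\to1$ in probability. Then the following limits hold in probability.*

*(i) $\hat{\mathcal R}(\beta_0)/p\to1$.*

*(ii) $\rho_n^2/F_n\to1$. Moreover,*
$$\max\{1,\ \min(N,1)A_n^2/18\}\le F_n\le2+4\min(N,1)A_n^2 . \tag{3.3}$$

*(iii) If also $E\varepsilon^4<\infty$, then $\rho_n\sqrt{p/n}\to0$ and*
$$\big[\operatorname{vol}(\mathcal B_t)/\operatorname{vol}\{b:\|b\|\le\sqrt p\}\big]^{1/p}\to1 .$$

**Remark 3.** By (i), part (ii) applies to $t=\hat{\mathcal R}(\beta_0)$, which gives the smallest level set containing the truth. Hence no calibration, whether by Bartlett correction, bootstrap or knowledge of the exact null law, can reduce the radius to first order and still cover $\beta_0$.

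**Remark 4.** Part (iii) says that with four moments the spikes are thin. They can lengthen the region by a power of $n$ without changing its volume per dimension.

### 3.3. Bounded weights

Replace $\varphi$ in (2.2) by any convex function $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(1)=0$ and $\varphi(1+u)/u^2\to1$ as $u\to0$. Call the resulting region $\mathcal B_t^\varphi$. This covers generalized EL with nonnegative weights [14], including exponential tilting.

**Theorem 4.** *(i) Suppose that $\varphi(w)=\infty$ for all large $w$. Assume (C1)–(C3) and $t/p\to c\in(0,\infty)$ in probability. For every $\delta>0$, with probability tending to one, $\mathcal B_t^\varphi$ lies between the centered balls of radii $(1\pm\delta)\sqrt{cp}$. If $c>1$, it contains $b_0$ with probability tending to one.*

*(ii) For every other $\varphi$ there is a linear model with standard normal covariates, satisfying (C1)–(C3), in which $p^{-1/2}\sup\{\|b\|:b\in\mathcal B_t^\varphi\}$ is not bounded in probability when $t/p\to1$.*

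**Remark 5.** The simplest choice in (i) is EL with the additional constraint $w_i\le2$. Such restrictions are used for other purposes in survey sampling [1]. The restricted region is a subset of the EL region. The two statistics agree at $\beta_0$ whenever the EL weights there are at most 2. So the restricted statistic inherits every Wilks theorem in which those weights tend uniformly to one, such as those of [10,18].

### 3.4. The multivariate mean

Let $V_i$ be i.i.d. with mean $\beta_0$ and covariance $B$, and use the scores $V_i-\beta$. Put $z_i=B^{-1/2}(V_i-\beta_0)$ and $b=\sqrt nB^{-1/2}(\beta-\bar V)$. Define $\mathcal B_t$ and $\rho_n$ from these coordinates. Here the spikes do not saturate.

**Theorem 5.** *Assume (C2). Then Theorems 1(i) and 4(i) hold for the mean. If $t/p\to1$ in probability, then*
$$\rho_n\Big/J\Big(\sqrt{p/n}\,\max_i\|z_i\|\Big)\to1\quad\text{in probability}.$$
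*In particular, $\rho_n=O_P(1)$ requires $p=O(\sqrt n)$. For normal data, $\rho_n/J(p/\sqrt n)\to1$ in probability.*

**Remark 6.** The barrier $\sqrt n$ suggested in [2] is thus a barrier for size. Take normal data and $\sqrt n\ll p\ll(n/\log n)^{2/3}$. The EL region has asymptotically exact coverage by [18], but its radius is too large by the factor $p/(2\sqrt n)$. The restricted region of Remark 5 has both the right coverage and the right radius.

## 4. Examples

Let $\Psi(a)=1$ for $a\le2$ and $\Psi(a)=a^4/\{8(a^2-2)\}$ for $a>2$. In this section, $\to$, $\sim$ and $\asymp$ are understood in probability.

**Corollary 1.** *Assume (C1)–(C4) and $t/p\to1$.*

*(i) Suppose that $\varepsilon$ is unbounded. Then $\rho_n=O_P(1)$ if and only if $p\max_i|\varepsilon_i|=O_P(\sqrt n)$. Further, $\rho_n\to1$ if and only if $nP(|\varepsilon|>c\sigma\sqrt n/p)\to0$ for every $c>1$.*

*(ii) The relative radius behaves as follows.*

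| Error law | $p^2/n\to0$ | $p^2/n\to\infty$ |
|---|---|---|
| Bounded, $\operatorname{ess\,sup}\lvert\varepsilon\rvert=a\sigma$ | $\rho_n\to1$ | $\rho_n^2\to\Psi(a)$ |
| Normal | $\rho_n\sim J\big(p\sqrt{2\log n/n}\big)$ | $\rho_n^2\sim\frac12\log(n/p)$ |
| $P(\lvert\varepsilon\rvert>x)\asymp x^{-\nu}$, $\nu>2$ | $\rho_n\asymp1+p\,n^{1/\nu-1/2}$ | $\rho_n\asymp(n/p)^{2/\nu}$ |

*The two entries of the last row hold for all $p\le\sqrt n$ and all $p\ge\sqrt n$, respectively.*

Taking $\nu$ slightly above $k$ proves the sharpness asserted in Remark 2.

For $\nu<4$, the radius $\sigma\rho_n\sqrt{p/n}$ tends to infinity when $p\gg n^{2(\nu-1)/(3\nu)}$, although $\hat\beta$ is consistent. So the exponent 4 in Theorem 3(iii) cannot be lowered.

The simulations of [10] use $t(3)$ errors and $p\asymp n^{1/3}$. For this error law and dimension, the corollary gives $\rho_n\asymp n^{1/6}$. For the same errors the diameter diverges once $p\gg n^{4/9}$. These statements concern the region for the full vector, whereas the size comparisons in [10] concern a few coordinates.

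## Appendix A. Proof of the theorems

Put $\zeta_i=B^{-1/2}\hat Z_i-z_i$ and $\hat\varepsilon_i=\hat Y_i-\hat Z_i^T\beta_0$. The letter $C$ denotes constants that do not depend on $n$. The conditions are as follows.

(C1) The error $\varepsilon$ is independent of the covariates. Its law does not depend on $n$, and has mean zero and variance $\sigma^2\in(0,\infty)$.

(C2) $p\to\infty$, $p/n\to0$, $\sup_{\|v\|=1}E(v^Tz_1)^4\le C$, and $\max_i\|z_i\|^2=o_P(n)$.

(C3) $\max_i\|\zeta_i\|=o_P(1)$, $\max_i|\hat\varepsilon_i-\varepsilon_i|=o_P(1)$, and $\|\sum_i\{(z_i+\zeta_i)\hat\varepsilon_i-z_i\varepsilon_i\}\|=o_P(\sqrt{np})$.

(C4) $E\exp(v^Tz_1)\le\exp(C\|v\|^2)$ for all $v$, $\max_i\big|\|z_i\|^2/p-1\big|=o_P(1)$, $p/\log^2n\to\infty$, and $E|\varepsilon|^k<\infty$ for some $k>2$.

Normal $z_i$ satisfy the covariate requirements of (C2) and (C4) when $\log^2n\ll p\ll n$.

We take $\sigma=1$ without loss of generality. Matrix norms are operator norms. Write
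$$G=\sum_iq_iq_i^T,\qquad \mathcal U=\{u\in\mathbb R^n:\ \|u\|_\infty\le1,\ \|u\|^2\le p\}.$$
All $o_P$ and $O_P$ terms are uniform in the weights and in $b$, $x$ and $s$. The abbreviation w.h.p. means with probability tending to one.

**Proof of Theorem 1.** Call $(x,s)$ admissible if it satisfies the constraint in (3.1). Let
$$\Phi_s(b)=b+\sum_is_iq_i(q_i^Tb-e_i).$$
The linear part of $\Phi_s$ is at least $I$, and $\Phi_s\{b(x,s)\}=x$. Hence
$$\|b-b(x,s)\|\le\|\Phi_s(b)-x\|,\qquad \Phi_{\theta s}(b)=\theta\Phi_s(b)+(1-\theta)b. \tag{A.1}$$

Suppose that $w_i=1+v_i+s_i$ and that $b$ solves the equation in (2.2). Since $\sum_iq_ie_i=0$,
$$Gb+\sum_is_iq_i(q_i^Tb-e_i)=\sum_iv_iq_ie_i-\sum_iv_iq_iq_i^Tb. \tag{A.2}$$
If $v$ lies in a fixed multiple of $\mathcal U$, Lemma B.1 gives, with the vectors $g_i$ defined there,
$$\Big\|\Phi_s(b)-\sum_iv_ig_i\Big\|=o_P(1)(\sqrt p+\|b\|). \tag{A.3}$$

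Fix $\delta\in(0,1/10)$ and put $\theta=1-2\delta$. Choose $\kappa\in(0,1)$ and $M>1$ so that
$$|\varphi(1+u)-u^2|\le\delta u^2\quad(|u|\le\kappa),\qquad \varphi(1+u)\ge2(1-\delta)u\quad(u>M).$$

*Step 1: points of $\mathcal B_t$.* Let $w$ and $b$ satisfy (2.2). Write $w-1=u+r+s$, where the three parts keep the entries with $|w_i-1|\le\kappa$, with $\kappa<|w_i-1|\le M$, and with $w_i-1>M$, respectively. Then
$$\|u\|^2+2\sum_is_i\le t/(1-\delta). \tag{A.4}$$
By convexity each nonzero $r_i$ costs at least $(1-\delta)\kappa^2$. So w.h.p. $r$ has $O(p)$ nonzero entries, and $v=u+r$ lies in a fixed multiple of $\mathcal U$.

Put $x=\sum_iu_ig_i$. Lemma B.1(c) gives $\|x\|\le\{1+o_P(1)\}\|u\|$ and $\|\sum_ir_ig_i\|=o_P(\sqrt p)$. Thus (A.3) becomes
$$\|\Phi_s(b)-x\|=o_P(1)(\sqrt p+\|b\|). \tag{A.5}$$
Since $\theta<1-\delta$, (A.4) shows that $(\theta x,\theta s)$ is admissible w.h.p. By (A.1) and (A.5), w.h.p.
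$$\|b-b(\theta x,\theta s)\|\le3\delta(\sqrt p+\|b\|).$$

*Step 2: points of $\mathcal M_c$.* Let $(x,s)$ be admissible. Let $u_i$ be $g_i^Tx$ clipped to $[-\kappa,\kappa]$. Then $\|u\|^2\le\{1+o_P(1)\}\|x\|^2$, and w.h.p. only $O(p)$ entries are clipped. Lemma B.1(c) therefore gives $\sum_iu_ig_i=x+o_P(\sqrt p)$.

Take $w=1+\theta(u+s)$. These weights are positive. Because $\varphi$ is convex and $\varphi'\le2$, w.h.p.
$$\sum_i\varphi(w_i)\le\theta\Big\{(1+\delta)\|u\|^2+2\sum_is_i\Big\}\le t .$$
Hence the unique solution $b$ of the equation in (2.2) belongs to $\mathcal B_t$. By (A.3), $\|\Phi_{\theta s}(b)-\theta x\|=o_P(1)(\sqrt p+\|b\|)$. Then (A.1) gives, w.h.p.,
$$\|b-b(x,s)\|\le3\delta(\sqrt p+\|b\|)\le5\delta\{\sqrt p+\|b(x,s)\|\}.$$
As $\delta$ is arbitrary, (ii) follows.

*Step 3: the inner ball.* With $s=0$, Step 2 defines a continuous map $f$ from the ball $\|x\|\le\sqrt{cp}$ into $\mathcal B_t$. It satisfies $\|f(x)-x\|\le\delta'\sqrt p$, where $\delta'=5\delta(1+\sqrt c)$. If $\|b^*\|\le(\sqrt c-\delta')\sqrt p$, the map $x\mapsto b^*+x-f(x)$ sends the ball into itself. By Brouwer's theorem it has a fixed point, so $b^*\in\mathcal B_t$. This proves (i). □

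The set $\mathcal M_1$ is compact and contains the ball of radius $\sqrt p$. So for $t/p\to1$, Theorem 1 gives
$$\rho_n=\{1+o_P(1)\}\,p^{-1/2}\max_{b\in\mathcal M_1}\|b\|. \tag{A.6}$$

**Proof of Theorem 2.** For admissible $(x,s)$,
$$\Big\|\sum_is_iq_iq_i^T\Big\|\le p\max_i\|q_i\|^2=o_P(1).$$
Hence $\|b(x,s)\|=\{1+o_P(1)\}\|x+\sum_is_iq_ie_i\|$. Given $\|x\|=\xi\sqrt p$, the last norm is largest when the whole remaining mass $(1-\xi^2)p/2$ is put on the longest vector $q_ie_i$, and $x$ points in the same direction. Since $\tau_n=\sqrt p\max_i\|q_ie_i\|$, the result follows from (A.6) and
$$\max_{0\le\xi\le1}\{\xi+\tau(1-\xi^2)/2\}=J(\tau).\qquad\square$$

**Proof of Theorem 3.** Put $\ell=p/n$ and $m=\lfloor p/\log^2(n/p)\rfloor$. Then $N=\ell p$, $m\to\infty$ and $m\log(en/m)=o(p)$. For $v\in\mathbb R^n$, let $\|v\|_{(m)}^2$ be the sum of the $m$ largest $v_i^2$. Let $Q$ have rows $q_i^T$, and let $Q_T$ consist of the rows indexed by a set $T$.

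*Step 1: at most $m$ spikes matter.* Let $s\ge0$ satisfy $\sum_is_i\le p$, and let $T$ index its $m$ largest entries. The restriction of $(m/p)s$ to the complement of $T$ has entries in $[0,1]$ with sum at most $m$. It is therefore a convex combination of indicators of sets of size at most $m$. By Lemma B.2(a) and (c), w.h.p.
$$\Big\|\sum_{i\notin T}s_iq_iq_i^T\Big\|\le\frac{2\ell p}{m}=o(\sqrt\ell),\qquad \Big\|\sum_{i\notin T}s_iq_ie_i\Big\|\le\frac pm\sqrt{2\ell}\,\|e\|_{(m)}=o_P(\sqrt p). \tag{A.7}$$
By (A.1), setting $s_i=0$ outside $T$ moves $b=b(x,s)$ by $o_P(1)(\sqrt p+\|b\|)$.

*Step 2: proof of (i).* Lemma B.1(b) gives $\|b_0\|^2/p\to1$. By Theorem 1(i), $\hat{\mathcal R}(\beta_0)\le cp$ w.h.p. for each $c>1$.

Now let $c<1$ and suppose that $b_0\in\mathcal B_{cp}$. By Theorem 1(ii) and Step 1, $b_0$ is within $o_P(\sqrt p)$ of a point $b(x,s)$ with $\|x\|^2\le cp$ and $s$ supported on a set $T$ of size $m$. The vector $b(x,s)-x$ lies in the row space of $Q_T$. By Lemma B.2(a) and (b), the projection of $b_0$ on this space has length $o_P(\sqrt p)$. Projecting on the orthogonal complement gives $\|b_0\|\le\sqrt{cp}+o_P(\sqrt p)$. This event has probability tending to zero.

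*Step 3: the radius.* Let $(x,s)$ be admissible for $c=1$, where the support $T$ of $s$ has at most $m$ elements. By Lemma B.2(a), $Q_T=\sqrt\ell\,PO$, where $O$ has orthonormal rows and $P=I+o_P(1)$ is symmetric. Put
$$\omega_i=\ell s_i,\qquad \Omega=\operatorname{diag}(\omega_i)_{i\in T},\qquad \xi=\sqrt\ell\,Ox .$$
Solving $\Phi_s(b)=x$ gives
$$\sqrt\ell\,b(x,s)=\sqrt\ell\,x+O^TPd,\qquad(\Omega^{-1}+P^2)d=e_T-P\xi .$$

Define $d^\circ$ and $b^\circ$ by the same equations with $I$ in place of $P$. Then
$$(\Omega^{-1}+P^2)(d-d^\circ)=(I-P)\xi+(I-P^2)d^\circ,\qquad \|d^\circ\|\le\sqrt\ell\,(\|x\|+\|b^\circ\|).$$
Therefore $\|b(x,s)-b^\circ\|=o_P(1)(\sqrt p+\|b^\circ\|)$. With $\xi_0^2=\ell\|x\|^2-\|\xi\|^2$,
$$\frac{\|b^\circ\|^2}{p}=\frac1N\Big\{\xi_0^2+\sum_{i\in T}\Big(\frac{\xi_i+\omega_ie_i}{1+\omega_i}\Big)^2\Big\},\qquad \xi_0^2+\sum_{i\in T}(\xi_i^2+2\omega_i)\le N. \tag{A.8}$$
Since $m<p$, every $(\xi_0^2,\xi,\omega)$ satisfying this constraint arises from an admissible pair. The term $\xi_0^2$ plays the role of the indices with $\omega_i=0$ in (3.2).

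Two differences between (A.8) and (3.2) remain. First, (A.8) contains $e_i=\hat\varepsilon_i+q_i^Tb_0$ in place of $\varepsilon_i$. By (C3) and Lemma B.2(b),
$$\sum_{i\in T}\Big(\frac{\omega_i}{1+\omega_i}\Big)^2(e_i-\varepsilon_i)^2\le N\max_i(\hat\varepsilon_i-\varepsilon_i)^2+2\|Qb_0\|_{(m)}^2=o_P(N).$$

Second, (3.2) does not restrict the support of $\omega$. Set all but its $m$ largest entries to zero. By the convexity argument of Step 1 and Lemma B.2(c), the vector whose entries are squared in (3.2) moves by at most
$$(N/m)\{\|\varepsilon\|_{(m)}+\sqrt N\}=o_P(\sqrt N).$$

Each difference thus changes the square root of the objective by $o_P(1)$. Taking $\omega=0$ shows that $F_n\ge1$. So (A.6) gives $\rho_n^2/F_n\to1$.

*Step 4: proof of (3.3).* For the lower bound, take $\xi=0$ and put $\omega_i=N/(2j)$ on the $j$ largest absolute errors. This gives $F_n\ge NA_n^2/(9j)\ge\min(N,1)A_n^2/18$.

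For the upper bound, put $\lambda_i=\omega_i/(1+\omega_i)$. Then $\lambda_i\le1$ and $\sum_i\lambda_i\le N$, and the objective is at most $2+2N^{-1}\sum_i\lambda_i^2\varepsilon_i^2$. The last sum is at most $N^2a_1^2$ if $N\le1$, and at most $jA_n^2\le2NA_n^2$ if $N>1$.

*Step 5: proof of (iii).* Since $j=o(n)$ and $E\varepsilon^4<\infty$,
$$A_n^4\le j^{-1}\sum_{i\le j}a_i^4=o_P(n/j).$$
Also $\ell^2n/j\le1$. Hence $\ell\rho_n^2=o_P(1)$ by (ii).

For $b\in\mathcal B_t$, decompose the weights as in Step 1 of the proof of Theorem 1. By (A.4), $\sum_is_i\le p$ w.h.p. Let $T$ index the $m$ largest $s_i$. We have $\sqrt\ell\,\|b\|=o_P(\sqrt p)$. So (A.2), (A.7), Lemma B.1(c) and Lemma B.2(d) show that $Gb$ equals $x+o_P(\sqrt p)$ plus a vector in the row space of $Q_T$.

Thus, w.h.p., the component of $Gb$ orthogonal to that space has length at most $(1+\delta)\sqrt p$. The other component has length at most $\sqrt n$. If $\upsilon_d$ is the volume of the unit ball in $\mathbb R^d$, then
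$$\frac{\det(G)\operatorname{vol}(\mathcal B_t)}{\upsilon_p\,p^{p/2}}\le\binom nm\ell^{-m/2}(1+\delta)^p\,\frac{\upsilon_m\upsilon_{p-m}}{\upsilon_p}=(1+\delta)^pe^{o(p)} .$$
Finally $\det(G)^{1/p}\to1$, and Theorem 1(i) gives the matching lower bound. □

**Proof of Theorem 4.** (i) In the proof of Theorem 1, choose $M$ larger than the bound on the weights, so that $s=0$ in Step 1. With $s=0$, Steps 1–3 use only convexity of $\varphi$ and its behavior near 1. The outer ball follows from (A.4) and (A.5), and the inner ball from Step 3. The coverage statement follows from Lemma B.1(b).

(ii) By convexity, $\varphi$ is now finite on $[1,\infty)$. Choose $d_n\to\infty$ with $d_n\le\sqrt n$ and $\varphi(1+d_n)\le\sqrt n/2$ for large $n$. Put $p=\lceil n/d_n\rceil$.

Choose $n_1<n_2<\cdots$ with $d_{n_r}\ge4^r$. Let $\varepsilon$ be symmetric, with mass $1/n_r$ assigned to $\varepsilon^2=n_r/d_{n_r}$ for each $r$ and the remaining mass at zero. Its variance is $\sum_r1/d_{n_r}<\infty$.

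For $n=n_r$, with probability at least $1/2$ some $i$ has $\varepsilon_i^2\ge n/d_n$. Since $\max_i|q_i^Tb_0|=o_P(\sqrt p)$, this index has $e_i^2\ge\{1-o_P(1)\}p/\sigma^2$. Give it weight $1+d_n$ and leave the other weights at one. The cost is at most $p/2$, and the solution of (2.2) is
$$b=\frac{d_ne_i\,G^{-1}q_i}{1+d_n\,q_i^TG^{-1}q_i}.$$
Here $G=I+o_P(1)$, and $d_n\|q_i\|^2\to1$ uniformly in $i$. Hence $\|b\|^2/p\ge\{1-o_P(1)\}d_n/(4\sigma^2)$, which diverges. □

**Proof of Theorem 5.** With $\bar w=n^{-1}\sum_iw_i$, the estimating equation is
$$\bar w\,b=n^{-1/2}\sum_i(w_i-1)(z_i-\bar z).$$
All weights used in the proof of Theorem 1 satisfy $\sum_i|w_i-1|=O(\sqrt{np})$ w.h.p. So $\bar w\to1$. Since $\|\bar z\|=O_P(\sqrt{p/n})$, the term containing $\bar z$ is $o_P(\sqrt p)$.

Therefore (A.1) and (A.3) hold with $g_i=z_i/\sqrt n$ and $\Phi_s(b)=b-\sum_is_ig_i$. These $g_i$ satisfy (B.1) by the first step of Lemma B.1. The proofs of Theorems 1 and 4(i) now apply with $b(x,s)=x+\sum_is_ig_i$, and $\|b_0\|^2/p\to1$ as in Lemma B.1(b). The maximization in the proof of Theorem 2 gives the radius.

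For the last two assertions, note that
$$\max_i\|z_i\|^2\ge n^{-1}\sum_i\|z_i\|^2=\{1+o_P(1)\}p .$$
For normal data, $\max_i\|z_i\|\le\sqrt p+O_P(\sqrt{\log n})$, and $\sqrt{p\log n/n}=o(1+p/\sqrt n)$. □

**Proof of Corollary 1.** If $N\to0$, all $\omega_i$ in (3.2) tend to zero. The maximization in the proof of Theorem 2 then gives
$$\rho_n\sim J(\sqrt N\,a_1). \tag{A.9}$$
If $N$ is bounded away from zero and $\varepsilon$ is unbounded, then $a_j\to\infty$ because $j/n\to0$. In that case both $\rho_n$ and $\sqrt Na_1$ diverge, by (3.3).

Every subsequence has a further subsequence of one of these two types. So $\rho_n$ is bounded in probability, or tends to one, exactly when $J(\sqrt Na_1)$ does. This proves (i). Formula (A.9) also gives the first column for bounded and normal errors.

For the second column, let $|e|\le a$ and $y=(\xi+\omega e)/(1+\omega)$. Put $\gamma=\max(a^2/4,1)$. Then
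$$y^2=\xi y+\omega y(e-y)\le\frac{\gamma\xi^2}{2}+\frac{y^2}{2\gamma}+\gamma\omega .$$
Since $\gamma^2/(2\gamma-1)=\Psi(a)$, this gives $y^2\le\Psi(a)(\xi^2+2\omega)$.

For $e=a>2$, equality holds at $\xi=2/a$ and $\omega=1-4/a^2$. The cost $\xi^2+2\omega$ of this choice lies in $(1,2)$. Use it with $a=a_j$ and matching signs on as many of the $j$ largest errors as the budget $N$ allows. For an upper bound, clip the errors at any level $a$. The two arguments give
$$(1-2/N)\Psi(a_j)\le F_n\le\Big[\Psi(a)^{1/2}+\Big\{N^{-1}\sum_i(a_i-a)_+^2\Big\}^{1/2}\Big]^2 .$$

For bounded errors, take $a$ to be the essential supremum and note that $a_j\to a$. For normal errors, take $a^2=2\log(n/N)=4\log(n/p)$. Then $a_j\sim a$, the term in braces has bounded mean, and $\Psi(a)\sim a^2/8$.

For polynomial tails, put $x=(n/j)^{1/\nu}$. Then
$$jA_n^2\le jx^2+\sum_ia_i^21(a_i>x)=O_P(jx^2).$$
Chebyshev's inequality for the number of $a_i$ exceeding $\delta x$ shows that $\limsup_nP(a_j<\delta x)\to0$ as $\delta\to0$. Hence $A_n\asymp x$, and (3.3) gives the last row. □

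## Appendix B. Some lemmas

We use the following case of Tikhomirov's theorem [19]. Let $y_i\in\mathbb R^p$ be i.i.d. and centered, with $Ey_1y_1^T=I$ and $\sup_{\|v\|=1}E(v^Ty_1)^4\le C_0$. If $n\ge2p$, then with probability at least $1-1/p$,
$$\Big\|\frac1n\sum_iy_iy_i^T-I\Big\|\le C\Big\{\frac1n\max_i\|y_i\|^2+\sqrt{\frac pn}\,\log^4\frac np\Big\},$$
where $C$ depends only on $C_0$. Centering is not needed, since the $y_i$ may be multiplied by independent signs.

We also use symmetrization and contraction [9]. If the $y_i$ are i.i.d. and $H$ is $L$-Lipschitz with $H(0)=0$, then
$$E\sup_{\|v\|\le1}\Big|\sum_i\{H(v^Ty_i)-EH(v^Ty_i)\}\Big|\le4L\,(nE\|y_1\|^2)^{1/2}.$$
Using this inequality to control heavy-tailed vectors is familiar from robust mean estimation [13].

**Lemma B.1.** *Assume (C1)–(C3).*

*(a) $\|G-I\|=o_P(1)$ and $\sup_{u\in\mathcal U}\|\sum_iu_iq_iq_i^T\|=o_P(1)$.*

*(b) $b_0=-n^{-1/2}\sum_iz_i\varepsilon_i+o_P(\sqrt p)$, and $\|b_0\|^2/p\to1$ in probability.*

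*(c) There are random vectors $g_i$ such that*
$$\Big\|\sum_ig_ig_i^T-I\Big\|=o_P(1),\qquad \max_{|T|\le\sqrt{np}}\Big\|\sum_{i\in T}g_ig_i^T\Big\|=o_P(1), \tag{B.1}$$
*and $\sup_{u\in\mathcal U}\|\sum_iu_i(q_ie_i-g_i)\|=o_P(\sqrt p)$.*

**Proof.** We first show that $y_i/\sqrt n$ satisfies (B.1) whenever the $y_i$ are i.i.d., satisfy (C2), and have $Ey_1y_1^T=I$. The first assertion is Tikhomirov's theorem. For the second, let $H(x)=\min(x^2,L^2)$. For a unit vector $v$ and $|T|\le\sqrt{np}$,
$$\frac1n\sum_{i\in T}(v^Ty_i)^2\le L^2\sqrt{\frac pn}+\frac1n\sum_{i=1}^n(v^Ty_i)^2-\frac1n\sum_{i=1}^nH(v^Ty_i).$$
The last average has mean at least $1-C/L^2$. By contraction it is uniformly within $O_P(L\sqrt{p/n})$ of its mean. So the right side is at most $C/L^2+o_P(1)$, and $L$ is arbitrary.

(a) The matrix with rows $\zeta_i^T/\sqrt n$ has Frobenius norm $o_P(1)$. Hence the $q_i$ satisfy (B.1) as well. At most $\sqrt{np}$ entries of $u\in\mathcal U$ exceed $(p/n)^{1/4}$ in absolute value. These contribute $o_P(1)$ by (B.1). The other entries contribute at most $(p/n)^{1/4}\|G\|$.

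(b) From $e_i=\hat\varepsilon_i+q_i^Tb_0$ we get $Gb_0=-\sum_iq_i\hat\varepsilon_i$. The expansion follows from (a) and (C3). In $n^{-1}\|\sum_iz_i\varepsilon_i\|^2$, the off-diagonal terms have mean zero and total variance at most $2p$. The variables $\|z_i\|^2\varepsilon_i^2/p$ have mean one. They are uniformly integrable by (C1) and $E\|z_1\|^4\le Cp^2$, so their average tends to one.

(c) For each large fixed $L$, the first step applies to $z_i\varepsilon_i1(|\varepsilon_i|\le L)$ after normalization. So if $L_n\to\infty$ slowly enough, (B.1) holds for
$$g_i=n^{-1/2}z_i\varepsilon_i1(|\varepsilon_i|\le L_n).$$
With $y_i=z_i\varepsilon_i1(|\varepsilon_i|>L_n)$,
$$q_ie_i-g_i=q_iq_i^Tb_0+q_i(\hat\varepsilon_i-\varepsilon_i)+n^{-1/2}\zeta_i\varepsilon_i+n^{-1/2}y_i .$$
Summed against $u\in\mathcal U$, the first three terms give $o_P(\sqrt p)$, by (a), (b), (C3) and the Cauchy–Schwarz inequality.

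For the fourth term, $Ey_1y_1^T=\gamma_n^2I$ with $\gamma_n\to0$, and we may suppose $\gamma_n>0$. Put
$$\lambda=\gamma_n\sqrt{n/p},\qquad H(x)=\max_{|u|\le1}(ux-\lambda u^2/2).$$
Then $H$ is 1-Lipschitz and $0\le H(x)\le x^2/(2\lambda)$. Therefore
$$E\sup_{u\in\mathcal U}\Big\|\sum_iu_iy_i\Big\|\le\frac{\lambda p}2+E\sup_{\|v\|=1}\sum_iH(v^Ty_i)\le5\gamma_n\sqrt{np}.\qquad\square$$

**Lemma B.2.** *Assume (C1)–(C4), and use the notation of the proof of Theorem 3.*

*(a) $\max_{|T|\le m}\|\ell^{-1}Q_TQ_T^T-I\|=o_P(1)$.*

*(b) $\|Qb_0\|_{(m)}^2=o_P(\ell p)$.*

*(c) $(p/m)\{\|\varepsilon\|_{(m)}+\|e\|_{(m)}\}=o_P(\sqrt n)$.*

*(d) $\sup_{u\in\mathcal U}\|\sum_iu_iq_iq_i^T\|=O_P(\sqrt\ell)$.*

**Proof.** Let $\mathbf Z$ have rows $z_i^T$, and put $\Lambda=m\log(en/m)=o(p)$.

(a) We follow the standard decoupling argument [20]. Let $\Gamma=\max_{|T|\le m}\|\mathbf Z_T\|$. Let $\Theta$ be the largest norm of the off-diagonal part of $\mathbf Z_T\mathbf Z_T^T$ over the same sets. Splitting $T$ at random shows that
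$$\Theta\le4\max\langle\mathbf Z^Tv,\mathbf Z^Tv'\rangle,$$
where $v$ and $v'$ are unit vectors with disjoint supports of size at most $m$.

At the cost of a factor 2, we may restrict $v$ and $v'$ to $1/4$-nets on each support. This leaves at most $e^{C\Lambda}$ pairs. For each pair, $\mathbf Z^Tv$ is independent of $\mathbf Z^Tv'$ and satisfies the exponential bound in (C4). A union bound gives $\Theta\le C\sqrt\Lambda\,\Gamma$ w.h.p.

Also $\Gamma^2\le\max_i\|z_i\|^2+\Theta$. Hence $\Gamma^2=O_P(p)$ and $\Theta=o_P(p)$. The diagonal entries are $p\{1+o_P(1)\}$ by (C4). Finally $\sum_{i\in T}\|\zeta_i\|^2=o_P(p)$, so the result passes to $Q_T$.

(b) By (a), (C3) and Lemma B.1(b), it is enough to treat the vector with entries
$$\frac1nz_i^T\sum_kz_k\varepsilon_k=\frac{\|z_i\|^2\varepsilon_i}{n}+\frac{z_i^TW_i}{\sqrt n},\qquad W_i=n^{-1/2}\sum_{k\ne i}z_k\varepsilon_k .$$
The first term contributes $O_P(\ell^2\|\varepsilon\|_{(m)}^2)=o_P(\ell p)$, since $m=o(n)$.

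For the second term, $\max_i\|W_i\|=O_P(\sqrt p)$. Put $\gamma_i=z_i^TW_i/\|W_i\|$, with $\gamma_i=0$ if $W_i=0$. By independence and (C4), $E\exp(\gamma_i^2/C)\le2$. Jensen's inequality gives
$$\exp\{\|\gamma\|_{(m)}^2/(Cm)\}\le m^{-1}\sum_{i=1}^n\exp(\gamma_i^2/C)=O_P(n/m).$$
So $\|\gamma\|_{(m)}^2=O_P(\Lambda)$, and the second term contributes $O_P(\ell\Lambda)=o_P(\ell p)$.

(c) Hölder's inequality gives $\|\varepsilon\|_{(m)}^2=O_P(n\ell^{1-2/k})$. The same bound holds for $e$, by (b) and (C3). It remains to note that $p/m=O\{\log^2(1/\ell)\}$.

(d) Apply (C4) to $v'^T\mathbf Z_Tv$, with $v$ and $v'$ in $1/4$-nets of the unit spheres. A union bound shows that, w.h.p.,
$$\max_{|T|=r}\|\mathbf Z_T\|^2\le Cr\log(en/r)\qquad\text{for all }r\ge p .$$
Also $\max_i\|\zeta_i\|\le1$ w.h.p. Thus, for every unit vector $v$, the $p$ largest values of $n(v^Tq_i)^2$ sum to at most $Cp\log(en/p)$. For $r\ge p$, the $r$th largest is at most $C\log(en/r)$. Hence, for $u\in\mathcal U$,
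$$n\sum_i|u_i|(v^Tq_i)^2\le Cp\log\frac{en}p+C\sqrt p\,\Big\{\sum_{r\le n}\log^2\frac{en}r\Big\}^{1/2}\le C\sqrt{np}.\qquad\square$$

**Lemma B.3.** *Assume (C1), (C2) and the following conditions, with constants that do not depend on $n$.*

- *The variable $U$ lies in $[0,1]$, with density bounded above and away from zero.*
- *The vector $X$ is bounded, and the eigenvalues of $E(XX^T\mid U)$ are bounded away from zero.*
- *The kernel is a bounded symmetric density on $[-1,1]$, bounded away from zero near the origin.*
- *$E(z_1\mid U_1,X_1)=0$ and $\|E(z_1z_1^T\mid U_1,X_1)\|\le C$.*
- *The functions $\alpha$ and $\mu$ are twice differentiable, with $\|\alpha''(u)\|\le C$ and $\|\mu''(u)B^{-1/2}\|\le C\sqrt p$.*

*Let $c_n=\{\log n/(nh)\}^{1/2}+h^2$. If $(p+\sqrt n)c_n^2\to0$, then (C3) holds.*

**Proof.** Let $D=(X^T,X^T(U-u)/h)^T$. The smallest eigenvalue of $h^{-1}E[K\{(U-u)/h\}DD^T]$ is bounded away from zero, uniformly in $u\in[0,1]$. Apply Bernstein's inequality conditionally on each $U_i$, and take a union bound. This shows that, w.h.p., for all $i$ and $k$,
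$$|S_{ik}|\le C(nh)^{-1}1(|U_k-U_i|\le h),\qquad \sum_k|S_{ik}|\le C .$$
We condition on the $(U_i,X_i)$ and work on this event.

The smoother reproduces coefficient functions that are linear in $u$. With $d_i=\hat\varepsilon_i-\varepsilon_i$, Taylor's theorem therefore gives
$$\zeta_i=-\sum_kS_{ik}z_k+O(\sqrt p\,h^2),\qquad d_i=-\sum_kS_{ik}\varepsilon_k+O(h^2).$$

Replacing $z_k$ by $z_k1(\|z_k\|\le\sqrt n)$ changes nothing w.h.p. The conditional mean of the truncated vector has norm $O(\sqrt{p/n})$, by the Cauchy–Schwarz and Markov inequalities. After centering, the summands in $\sum_kS_{ik}z_k$ have norms at most $C\sqrt n/(nh)$, and their expected squared norms sum to at most $Cp/(nh)$. Bernstein's inequality in Hilbert space [17] and a union bound give
$$\max_i\|\zeta_i\|=O_P\big(\sqrt p\,c_n+\sqrt n\,c_n^2+\sqrt{p/n}\big)=o_P(1).$$
The same argument in dimension one gives $\max_i|d_i|=o_P(1)$.

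Taking conditional second moments, $\sum_i\|\zeta_i\|^2=O_P(npc_n^2)$ and $\sum_id_i^2=O_P(nc_n^2)$. The last sum in (C3) equals
$$\sum_i\zeta_i\varepsilon_i+\sum_iz_id_i+\sum_i\zeta_id_i .$$
The first term is $O_P(\sqrt{np}\,c_n)$, by conditioning on all covariates. The second has the same order, by conditioning on all $(U_i,X_i,\varepsilon_i)$. The third is $O_P(n\sqrt p\,c_n^2)$ by the Cauchy–Schwarz inequality. All three are $o_P(\sqrt{np})$. □
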